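# NETWORK REINFORCEMENT, ONE VERTEX AT A TIME

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short, self-contained proof of a theorem of Barahona. In a graph with $n$ vertices, $O(n^2)$ edges, and nonnegative costs and capacities, a cheapest choice of edge weights of strength at least $k$ can be found, or shown not to exist, in $O(n^4)$ arithmetic operations. For integer $k$ and integer capacities, the solution is a cheapest multiset of edges containing $k$ disjoint spanning trees. The algorithm starts with every edge at full capacity and lowers the weights by an explicit formula, once for each vertex. Each evaluation of the formula is one run of a preflow algorithm.

## 1. INTRODUCTION

Let $G=(V,E)$ be a loopless graph with $n$ vertices and $m$ edges, possibly parallel. For a partition $\Phi$ of $V$, let $\delta(\Phi)$ be the set of edges joining different classes. By [Tutte, 1961] and [Nash-Williams, 1961], $G$ has $k$ edge-disjoint spanning trees if and only if $|\delta(\Phi)|\ge k(|\Phi|-1)$ for every $\Phi$. Edge weights that satisfy the weighted form of this condition are said to have *strength* at least $k$. Given costs $d\ge0$, capacities $u\ge0$ and a number $k\ge0$, the cheapest such weights solve

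$$\min dx \tag{1}$$

subject to

$$x(\delta(\Phi))\ge k(|\Phi|-1)\quad\text{for every partition $\Phi$ of $V$}, \tag{2}$$

$$0\le x\le u. \tag{3}$$

The *reinforcement problem* asks to raise the strength of an existing network to $k$ at least cost. It is the case in which each link has two parallel copies: a free one for its present strength, and a priced one for the increase.

The algorithm of [Cunningham, 1985] solves this problem with $O(m)$ minimum cuts. Two algorithms reduce the work to that of $O(n)$ preflow computations. The one in [Gabow, 1998] has $n$ iterations, each using a parametric bipartite flow algorithm and two versions of the Hao–Orlin algorithm. The one in [Barahona, 2006] is a dual ascent on an extended formulation. It keeps $n$ flow networks at once and repairs them after each new edge; Theorem 20 of that paper gives the bound $O(n^4)$. For unit capacities see [Roskind and Tarjan, 1985], and the recent algorithms of [Zhou, 2026] and [Fleischmann et al., 2026], which use almost-linear-time minimum cost flow. The bounds in these three papers depend on $k$ or on the number of unit edges.

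We give a simpler proof of Barahona's theorem, including the dual solution and the integrality statements of Theorems 14 and 15 of that paper. Our bound is $O(n^4+n^2m+m\log m)$. It is $O(n^4)$ when $m=O(n^2)$, an assumption also implicit in Barahona's count. We do not claim Gabow's finer bound $O(n^2m\log(n^2/m))$ for sparse graphs.

The simplification comes from putting the vertices in the outer loop and the edges, sorted by cost, in the inner loop. Only one network is then in use at a time, and the weights stay fixed while it is in use. No dual variables or partitions are needed to compute $x$. The proof consists of four short lemmas and weak linear programming duality, and it includes the analysis of the flow computation.

The ingredients have earlier sources.

- For the problem of finding a most violated inequality (2), which has no costs, $n$ minimum cuts suffice [Barahona, 1992]. The method closest to ours solves that problem by adding one vertex at a time and merging classes [Anglès d'Auriac et al., 2002]; see also [Preissmann and Sebő, 2009]. Lemma 2 uses this merging step.
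- Treating the forest inequalities in $n$ groups, one per vertex, goes back to [Padberg and Wolsey, 1983].
- Taking differences along the cost order, and the form of the dual solution, come from the greedy algorithm of [Edmonds, 1970].
- Section 4 is the preflow method of [Goldberg and Tarjan, 1988], applied to a fractional form of the orientations of [Hakimi, 1965]. Labels are kept between problems as in [Gallo et al., 1989]. A new edge goes to its lower end, a rule used with degrees in place of labels in [Kopelowitz et al., 2013].

What we add is the update (6) below, which carries out the vertex step for all cost thresholds at once, on a single vector $x$.

Section 2 studies this update. Section 3 derives the algorithm and its optimality. Section 4 implements the update and proves the main result, Theorem 8.

We use the following notation. Let $V=\{1,\dots,n\}$. Number the edges so that $d(e_1)\le\dots\le d(e_m)$, and put $E_j=\{e_1,\dots,e_j\}$, with $E_0=\emptyset$. For $F\subseteq E$ and $S\subseteq V$, let $F[S]$ be the set of edges of $F$ with both ends in $S$, and let $\delta(S)$ be the set of edges with exactly one end in $S$. For any vector $z$ we write $z(A)=\sum_{i\in A}z(i)$. Arithmetic operations and comparisons take unit time.

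## 2. LOWERING THE WEIGHTS

For the current weights $x\ge0$, a nonempty set $S\subseteq V$ and $0\le j\le m$, define the *violation*

$$g_j(S)=x(E_j[S])-k(|S|-1).$$

If $S$ and $T$ intersect, then

$$g_j(S)+g_j(T)\le g_j(S\cup T)+g_j(S\cap T), \tag{4}$$

because the terms in $k$ cancel and each edge is counted at least as often on the right as on the left.

Let $\mathcal L_r$ be the family of vertex sets whose largest element is $r$. It is closed under union and intersection. We start with $x=u$ and perform *stages* $r=1,\dots,n$. Stage $r$ first computes all the numbers

$$\mu_j=\max\{g_j(S)\mid S\in\mathcal L_r\},\qquad j=0,\dots,m, \tag{5}$$

and then makes the update

$$x\leftarrow x-a,\qquad\text{where } a(e_j)=\mu_j-\mu_{j-1}. \tag{6}$$

Since $g_{j-1}\le g_j\le g_{j-1}+x(e_j)$, we have $0\le a\le x$, so (3) is preserved. Since $\mu_0=0$, we have $a(E_j)=\mu_j$.

**2.1. Removing violations.** We first show that the update subtracts enough.

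**Lemma 1.** *In stage $r$, before the update,*

$$g_j(S)\le a(E_j[S])\qquad\text{for all $j$ and all } S\in\mathcal L_r. \tag{7}$$

*Consequently, from the end of stage $r$ on, $g_j(S)\le0$ for all $j$ and all nonempty $S\subseteq\{1,\dots,r\}$.*

*Proof.* We use induction on $j$. The case $j=0$ holds because $k\ge0$. If $e_j\notin E[S]$, both sides of (7) are the same as for $j-1$. Otherwise let $M\in\mathcal L_r$ attain $\mu_{j-1}$. Then

$$\begin{aligned}
g_j(S)+\mu_{j-1}&=x(e_j)+g_{j-1}(S)+g_{j-1}(M)\\
&\le g_j(S\cup M)+g_{j-1}(S\cap M)\\
&\le \mu_j+a(E_{j-1}[S]).
\end{aligned}$$

The first inequality follows from (4) and $e_j\in E[S\cup M]$. The second uses the induction hypothesis for $S\cap M$, and $a\ge0$. Subtracting $\mu_{j-1}$ gives (7).

The update therefore makes $g_j\le0$ on $\mathcal L_r$. This persists because weights never increase, and every nonempty subset of $\{1,\dots,r\}$ lies in one of $\mathcal L_1,\dots,\mathcal L_r$. □

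**2.2. Tight partitions.** The next lemma will certify that the update does not subtract too much.

**Lemma 2.** *Fix $j$. After $r$ stages, $0\le r\le n$, there is a partition $\Phi_j$ of $V$, in which the vertices larger than $r$ are singletons, such that*

$$g_j(T)=0\ \text{ for all } T\in\Phi_j,\qquad x(e)=u(e)\ \text{ for all } e\in E_j\cap\delta(\Phi_j). \tag{8}$$

*Proof.* For $r=0$ take the partition into singletons. Now consider stage $r$ before the update, with the partition from the previous stage. Let $M\in\mathcal L_r$ attain $\mu_j$.

A class $T$ that meets $M$ is either $\{r\}$ or a subset of $\{1,\dots,r-1\}$. In both cases $g_j(M\cap T)\le0=g_j(T)$, in the second by Lemma 1. By (4), the set $M\cup T\in\mathcal L_r$ also attains $\mu_j$. We may thus replace $M$ by the union of the classes that it meets. By (7),

$$\mu_j=g_j(M)\le a(E_j[M])\le a(E_j)=\mu_j,$$

so equality holds throughout. Hence the update brings $g_j(M)$ to zero and changes no edge of $E_j\setminus E_j[M]$. Merging the classes inside $M$ into one gives the required partition. □

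## 3. THE ALGORITHM

The stages of Section 2, followed by one test, solve the problem.

**Algorithm A**

- **Step 0.** Sort the edges by cost and set $x\leftarrow u$.
- **Step 1.** For $r=1,\dots,n$, compute the numbers (5) and make the update (6).
- **Step 2.** If $x(E)=k(n-1)$, return $x$. Otherwise report that the problem is infeasible.

To prove optimality we use the dual of (1)–(3):

$$\max\ \sum_\Phi k(|\Phi|-1)\gamma_\Phi-\sum_e u(e)\beta(e) \tag{9}$$

subject to

$$\sum_{\Phi:\,e\in\delta(\Phi)}\gamma_\Phi\le d(e)+\beta(e)\ \text{ for all } e\in E,\qquad \gamma\ge0,\quad\beta\ge0. \tag{10}$$

In the rest of this section, $x$ and $\Phi_0,\dots,\Phi_m$ are the weights and partitions after stage $n$. For $0\le j<m$ put $\Delta_j=d(e_{j+1})-d(e_j)\ge0$, reading $d(e_0)$ as $0$. Define

$$\gamma_\Phi=\sum\{\Delta_j\mid \Phi_j=\Phi\},\qquad \beta(e_i)=\sum\{\Delta_j\mid j\ge i,\ e_i\in\delta(\Phi_j)\}. \tag{11}$$

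**Theorem 3.** *If $x(E)\ne k(n-1)$, then (1)–(3) is infeasible. Otherwise $x$ is optimal for (1)–(3), and $(\gamma,\beta)$ is optimal for (9)–(10).*

*Proof.* Summing (8) over the classes gives $x(E_j)-u(E_j\cap\delta(\Phi_j))=k(n-|\Phi_j|)$, that is,

$$k(|\Phi_j|-1)-u(E_j\cap\delta(\Phi_j))=k(n-1)-x(E_j). \tag{12}$$

By Lemma 1, $x(E)\le k(n-1)$. If this inequality is strict, (12) with $j=m$ shows that even $u$ violates (2), so the problem is infeasible.

Suppose that $x(E)=k(n-1)$. For any partition $\Phi$, Lemma 1 gives

$$x(\delta(\Phi))=x(E)-\sum_{T\in\Phi}x(E[T])\ge k(n-1)-k(n-|\Phi|)=k(|\Phi|-1),$$

so $x$ is feasible. For the edge $e_i$, the left side of (10) is the sum of the $\Delta_j$ with $e_i\in\delta(\Phi_j)$. The terms with $j<i$ total at most $d(e_i)$, and the others total $\beta(e_i)$. So $(\gamma,\beta)$ is feasible too. By (12), its value is

$$\sum_{j=0}^{m-1}\Delta_j\,x(E\setminus E_j)=\sum_{i=1}^m x(e_i)\sum_{j<i}\Delta_j=dx.$$

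Weak duality shows that both solutions are optimal. □

**Corollary 4.** *If $k$ and $u$ are integral, so is $x$. If $d$ is integral, so is $(\gamma,\beta)$. The system (2)–(3) is totally dual integral.*

*Proof.* The first two claims are read off (5), (6) and (11). For the third we must also allow negative integer costs. Solve the problem with these costs replaced by zero. Then, for each $e$ with $d(e)<0$, raise $x(e)$ to $u(e)$ and add $-d(e)$ to $\beta(e)$. The resulting solutions are feasible for the original pair of programs, and their values are again equal. □

For integral $k$ and $u$, the theorem of Tutte and Nash-Williams now shows that a returned vector $x$ is a cheapest multiset of edges, within the capacities, that contains $k$ disjoint spanning trees.

Barahona states his theorem for the extended formulation of [Jünger and Pulleyblank, 1995]. It has a fixed vertex $s$ and a free variable $y(v)$ for each vertex. One minimizes $dx$ subject to (3) and

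$$y(V)=0,\qquad x(\delta(S))+y(S)\ge\begin{cases}2k&\text{if } s\notin S,\\ 0&\text{if } s\in S,\end{cases}\qquad\text{for }\emptyset\ne S\subseteq V. \tag{13}$$

**Corollary 5.** *If Algorithm A reports infeasibility, the extended program is infeasible. Otherwise an optimal solution is $(x,y)$, where*

$$y(s)=-x(\delta(\{s\})),\qquad y(v)=2k-x(\delta(\{v\}))\ \text{ for } v\ne s.$$

*An optimal dual solution consists of $\beta$, the multiplier $\frac12\sum_{\Phi\ni S}\gamma_\Phi$ for the inequality of each set $S$, and the multiplier $-\frac12\sum_\Phi\gamma_\Phi$ for $y(V)=0$. In particular, $(x,y)$ is integral when $k$ and $u$ are, and the dual solution is half-integral when $d$ is integral.*

*Proof.* Add the inequalities (13) over the classes of $\Phi$, subtract $y(V)=0$, and divide by two. The result is (2). So (13) implies (2), and the same combination turns $(\gamma,\beta)$ into the stated dual solution, with the same value $dx$. It remains to check that $(x,y)$ is feasible. We have

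$$x(\delta(S))+y(S)=2k\,|S\setminus\{s\}|-2x(E[S]).$$

This is zero for $S=V$, and the inequalities in (13) follow from $x(E[S])\le k(|S|-1)$. □

## 4. COMPUTING THE SEQUENCE OF MAXIMUM VIOLATIONS

Fix a stage $r$ and let $W=\{1,\dots,r\}$. We compute the numbers (5) by inserting the edges of $E[W]$ in order of cost. The vector $x$ does not change during this computation.

**4.1. The preflow procedure.** Each edge $e=vw$ of $E[W]$ has two nonnegative *shares*, $f(e,v)$ and $f(e,w)$. They are zero until $e$ is inserted, and add up to $x(e)$ afterwards. The *excess* of a vertex of $W$ is

$$b(r)=\sum_e f(e,r),\qquad b(v)=\sum_e f(e,v)-k\ \text{ for } v\ne r.$$

When the inserted edges are those of $E_j[W]$, every $S\in\mathcal L_r$ satisfies

$$g_j(S)=b(S)-\sum\{f(e,v)\mid e=vw,\ v\in S,\ w\in W\setminus S\}. \tag{14}$$

Each vertex $v\in W$ has a *label* $h(v)$. Initially $h(r)=n$ and the other labels are $0$. We call $v$ *active* if $b(v)>0$ and $h(v)<n$. Each vertex also has a fixed list of its edges in $E[W]$, with a pointer that starts at the first edge. An active vertex holds a positive share, so its list is nonempty.

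To *discharge* $v$, repeat the following as long as $v$ is active, where $e=vw$ is the edge at its pointer.

- *Push.* If $f(e,v)>0$ and $h(v)>h(w)$, move the amount $\min\{b(v),f(e,v)\}$ from $f(e,v)$ to $f(e,w)$.
- *Advance.* Otherwise move the pointer to the next edge. If $e$ was the last one, return the pointer to the first edge and increase $h(v)$ by one.

A *pass* sorts $W$ by nonincreasing label and then discharges each vertex once, in that order.

The value $\mu_0=0$ is attained by $\{r\}$. The other values are found as follows.

**Algorithm B.** For $j=1,\dots,m$, do the three steps below. Shares, labels and pointers carry over from one value of $j$ to the next.

- **Step 1.** If $e_j\in E[W]$, write $e_j=vw$ with $h(v)\le h(w)$ and set $f(e_j,v)\leftarrow x(e_j)$.
- **Step 2.** While some vertex is active, make a pass.
- **Step 3.** Choose $\ell\in\{0,\dots,n-1\}$ that is not a label. Output $M=\{v\in W\mid h(v)>\ell\}$ and $b(M)$.

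The number $\ell$ exists because $h(r)=n$ and there are fewer than $n$ other vertices.

**Lemma 6.** *In Step 3, $M\in\mathcal L_r$ and $b(M)=g_j(M)=\mu_j$.*

*Proof.* We claim that the following always hold.

(a) If $b(v)<0$, then $h(v)=0$.

(b) If $e=vw$ and $f(e,v)>0$, then $h(v)\le h(w)+1$. If moreover $e$ precedes the pointer of $v$, then $h(v)\le h(w)$.

Both hold initially. Property (a) persists because only active vertices have their labels raised, and a nonnegative excess never becomes negative.

For (b), a share $f(e,v)$ grows only when $h(v)\le h(w)$, whether by an insertion or by a push. The pointer of $v$ moves past $e$ only when $f(e,v)=0$ or $h(v)\le h(w)$. Raising $h(w)$ does no harm. Finally, $h(v)$ is raised only when the pointer has passed the whole list, so that $h(v)\le h(w)$ whenever $f(e,v)>0$. After the increase the first inequality of (b) still holds, and no edge precedes the pointer. This proves the claim.

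In Step 3 we have $r\in M$. If $v\in M$ and $w\in W\setminus M$, then $h(v)\ge h(w)+2$. So (b) and (14) give $g_j(M)=b(M)$. Since no vertex is active, $M$ contains every vertex of positive excess, and by (a) it contains none of negative excess. Hence $g_j(S)\le b(S)\le b(M)$ for every $S\in\mathcal L_r$. □

**4.2. Complexity analysis.**

**Lemma 7.** *Algorithm B takes $O(n^3+nm)$ time and $O(n+m)$ working space.*

*Proof.* Labels never decrease and never exceed $n$. So each pointer runs through its list at most $n$ times, and there are at most $2nm$ advances. A push either ends the discharge, or empties the share $f(e,v)$ and is followed by an advance. We store the excesses and sort labels by buckets. The total time is then $O(nm)$, plus $O(n)$ for each pass and for each value of $j$.

At most $n^2$ passes raise a label. In a pass that raises none, excess moves only to vertices later in the order, so no vertex is active at its end. There is therefore at most one such pass for each $j$, and at most $n^2+m$ passes in all. The storage is a constant number of items per vertex and per edge. □

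**Theorem 8.** *Let $d$, $u$ and $k$ be nonnegative. In $O(n^4+n^2m+m\log m)$ time one can find optimal primal and dual solutions of (1)–(3) and of its extended formulation, or determine that both are infeasible. For $m=O(n^2)$ the time is $O(n^4)$. The solutions have the integrality properties of Corollaries 4 and 5. Finding the primal solutions alone takes $O(n+m)$ space.*

*Proof.* Algorithm A sorts the edges once and runs Algorithm B $n$ times, reusing the same space. Theorem 3, Corollaries 4 and 5, and Lemmas 6 and 7 give the claims about the primal solutions.

For the dual solutions we also keep the partitions $\Phi_j$. By the proof of Lemma 2, each stage updates $\Phi_j$ by merging the classes that meet the set $M$ output for $j$. This takes $O(n)$ time per stage for each $j$. The vector $\gamma$ is represented by the list of pairs $(\Phi_j,\Delta_j)$, which also gives the multipliers of Corollary 5. The sums defining $\beta$ in (11) are found by one backward scan over $j$ for each pair of vertices. All of this adds $O(n^2m)$ time. □
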